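\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Age of information cost minimization with no buffers and channels of unknown reliability: An exact Bayesian Whittle index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whittle indices for Age of Information (AoI) scheduling have been derived for channels whose success probabilities are given. When these must be learned from acknowledgments, each user becomes a Bayesian restless bandit. We solve the single-user problem for the model with no buffers, Bernoulli arrivals of known rate, immediate acknowledgments, and nondecreasing costs of at most polynomial growth. Under discounting, the model is indexable for every prior. For unbounded costs and priors satisfying an inverse moment condition, the index converges, as discounting vanishes, to the root of a scalar equation. This involves only prior expectations of known-channel costs and a stopping problem on the arrival process. If the prior is also bounded away from zero, the limiting index exactly minimizes the user's Bayesian regret up to the $L$th delivery, for all $L$ at once. For power costs we find the large-AoI asymptotics of the index in closed form, and we show that uncertainty can either raise or lower a user's priority. Finally, we consider users with geometric lifetimes and linear costs who share $M$ channels. A history-dependent version of the discounted index policy is within a factor $1+O(\log M/\sqrt M)$ of the Bayes optimum, provided that the ratio of cost weights and the channel capacity per user lifetime stay bounded.
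\end{abstract}

\section{Introduction}

The \emph{Age of Information} (AoI) of a receiver is the age of the newest update that it holds~\cite{kaul}. A base station (BS) with fewer channels than users must decide in each slot whose information to refresh. The right decision depends on how likely each transmission is to succeed. For a user who has just joined the network this probability is unknown, and the BS can learn it only by transmitting. This paper determines how that uncertainty should enter scheduling priorities.

\subsection{AoI Minimization with Learning and the Restless Bandit Framework}

AoI scheduling is an instance of Whittle's \emph{restless multi-armed bandit problem} (RMABP)~\cite{whittle}, since a user's AoI grows while it is not served. Whittle's approach puts a charge on transmissions and considers each user alone. If each state has a critical charge below which transmitting is optimal and above which it is not, the model is \emph{indexable}, and that charge is used as a priority index.

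Learning a success probability by repeated trials is the Bayesian Bernoulli bandit problem, solved by the Gittins index~\cite{gittins}. That index is in general evaluated by dynamic programming over posterior distributions. As discounting vanishes, it tends to the upper end of the prior's support (see Kelly~\cite{kelly} for this regime).

The model studied here contains both problems. Its discounted index reduces to the known AoI index for a point prior, and to a multiple of the Gittins index for a particular bounded cost. For unbounded costs it behaves quite differently from the Gittins index. It has a nondegenerate undiscounted limit, whose evaluation requires no value function on the space of posteriors.

\subsection{Related Prior Work: Whittle Indices and Learning in AoI Scheduling}

For no-buffer models with known parameters, indices were derived by Kadota et al.~\cite{kadota} (unreliable channels), Hsu et al.~\cite{hsu} (random arrivals), and Tripathi and Modiano~\cite{tripathi} (nonlinear costs). The closest work is that of Ni\~no-Mora~\cite{nm23}, who treated the three features together, under discounted and average criteria, using partial conservation laws (PCLs)~\cite{nm01}. We use his model, and we rely on his condition of positive marginal work.

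Work with unknown parameters has mainly sought consistency or regret bounds. Hsu et al.~\cite{hsu} estimated arrival rates online. Fatale et al.~\cite{fatale} bounded the AoI regret of one source that chooses among unknown channels. Wang et al.~\cite{wang} studied the regret of an optimistic scheduler over nonstationary channels. Avrachenkov and Borkar~\cite{ab} used Q-learning to recover the known-parameter Whittle index of a general restless bandit. On the Bayesian side, Dayanik et al.~\cite{dayanik} proved indexability of classic bandits that are only intermittently available, which corresponds here to the cost $c_i=\ind\{i>1\}$. We know of no earlier indexability result or Bayes-optimal policy for AoI scheduling with unknown reliabilities and linear or general costs.

Whittle's policy need not be asymptotically optimal, and the usual guarantees assume that a mean-field system has a global attractor~\cite{ww,verloop}. Kriouile et al.~\cite{kriouile} proved such convergence for an AoI model with two known user classes. Hong et al.~\cite{hong} avoided the assumption by making arms follow virtual trajectories computed from the relaxed problem. Our multi-user bound borrows their idea of comparing with independent virtual trajectories. The priority rule to which it applies adapts Weber's \emph{prevailing charge}~\cite{weber}.

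\subsection{Contributions over Prior Work}

Throughout, arrivals are Bernoulli with known rates, acknowledgments are immediate, and costs are nondecreasing with at most polynomial growth. Table~\ref{tab} places the model among earlier ones.

\begin{enumerate}
\item The discounted model is indexable for every prior, and its index is nondecreasing in the AoI (Theorem~\ref{th:disc}).

\item For unbounded costs, and under an inverse moment condition on the prior, we evaluate the undiscounted limit of the index (Theorem~\ref{th:avg}). Let $c_i$ be the cost of AoI $i$, and let $\eta_\nu(\mu)$ be the optimal average cost when the success probability $\mu$ is known and each attempt is charged $\nu$. If a packet arrives in every slot, the index at AoI $i$ and belief $\rho$ is the unique root $\nu\geqslant0$ of
\begin{equation}\label{eq:intro}
\sup_{l\geqslant1}\ \Ex_\rho\bigg[\sum_{t=1}^{l}\mu(1-\mu)^{t-1}\big(c_{i+t}-\eta_\nu(\mu)\big)\bigg]=0 .
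\end{equation}
With random arrivals, the supremum runs over stopping times of the arrival process.

\item If, in addition, the prior is bounded away from zero, transmitting when this index is at least $\nu$ minimizes the single-user Bayesian regret up to the $L$th delivery. This holds exactly, and one policy serves for all $L$ (Theorem~\ref{th:regret}).

\item For power costs and large AoI, the index is asymptotic to that of a known channel with an explicit effective reliability. For linear costs this is $(\Ex\mu/\Ex\sqrt\mu)^2$, which is at least $\Ex\mu$. At moderate AoI, however, uncertainty can lower the index. Under discounting, learning can also reverse the dependence on the arrival rate found in~\cite{nm23} (Section~\ref{s:par}).

\item When users have geometric lifetimes, we bound the gap between the Bayes optimum and a policy that ranks users by a history-dependent version of the discounted index (Theorem~\ref{th:multi}). The bound does not depend on the priors or the arrival rates.
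\end{enumerate}

\begin{table}[ht]
\centering
\caption{Indexability results for no-buffer AoI models.}\label{tab}
\begin{tabular}{lccc}
\toprule
Arrivals $\backslash$ Channels & Reliable & Known reliability & Unknown reliability\\
\midrule
Deterministic & \cite{kadota,tripathi} & \cite{kadota,tripathi} & this paper\\
Random & \cite{hsu,nm23} & \cite{nm23} & this paper\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Structure of the Paper}

Sections~\ref{s:model} and~\ref{s:index} set up the model and the index. Sections~\ref{s:disc} and~\ref{s:avg} treat the discounted and average criteria. Section~\ref{s:par} examines special costs and the dependence on parameters. Section~\ref{s:multi} gives the multi-user guarantee, and Section~\ref{s:end} discusses what remains open. Two proofs are deferred to appendices.

\section{System Model and RMABP Formulation}\label{s:model}

There are $N$ users and $M$ channels, with $1\leqslant M<N$. In each slot $t=0,1,\ldots$, a packet for user $n$ arrives with probability $\lambda_n\in(0,1]$, independently across slots. The BS sees the arrivals and attempts to transmit at most $M$ of them. Packets are not stored. Let $A_n(t)\in\{0,1\}$ indicate an attempt, whose outcome is known by the end of the slot. The AoI is $X_n(t+1)=1$ after a success and $X_n(t+1)=X_n(t)+1$ otherwise. A slot begun at AoI $i$ costs $c_{n,i}$.

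The \emph{reliability} $\mu_n$ is not observed. It is drawn from a prior $\rho_n$ on $[0,1]$. Given $\mu_n$, let $S_{n,1},S_{n,2},\ldots$ be independent Bernoulli($\mu_n$) variables. The $j$th attempt for user $n$ has outcome $S_{n,j}$, whenever it is made. Arrivals are independent of reliabilities and outcomes, and users are mutually independent.

The \emph{belief} about a user is the posterior law of its reliability. The belief after $j$ attempts depends only on the first $j$ outcomes, and hence \emph{does not depend on when the attempts were made}. We use this fact repeatedly. A user's state consists of its belief, its AoI, and whether it has a packet. Policies may be randomized and may depend on all past observations.

\begin{assumption}\label{as:c}
Each user's cost $c_i$ is nonnegative and nondecreasing, and $c_i=O(i^r)$ for some $r\geqslant1$.
\end{assumption}

This assumption is in force throughout. Let $0<\beta<1$. In the \emph{discounted problem}, the objective is $\Ex\sum_{t}\sum_n\beta^tc_{n,X_n(t)}$. In the \emph{turnover problem}, $\beta$ is a survival probability. At the end of each slot, each user leaves with probability $1-\beta$, independently of everything else. A departing user $n$ is replaced by an independent new user with the same $\lambda_n$, cost and prior, and with AoI $1$. All users are new at time $0$, and the objective is
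\begin{equation}\label{eq:turn}
\bar F^\pi\triangleq\limsup_{H\to\infty}\frac1H\,\Ex^\pi\sum_{t=0}^{H-1}\sum_{n=1}^N c_{n,X_n(t)} .
\end{equation}

\section{Indexability and Whittle Index}\label{s:index}

Replacing the channel constraint by a charge $\nu$ per attempt leads, in both problems, to the same \emph{single-user subproblem}. Without the user label, it is
\begin{equation}\label{eq:sub}
\min_\pi\ F^\pi+\nu G^\pi,\qquad
F^\pi\triangleq\Ex^\pi\sum_{t=0}^\infty\beta^tc_{X(t)},\quad
G^\pi\triangleq\Ex^\pi\sum_{t=0}^\infty\beta^tA(t).
\end{equation}
As in~\cite{nm23}, we call $F^\pi$ and $G^\pi$ the \emph{cost} and \emph{work metrics}.

Only countably many states can be reached from a given one, costs are bounded below, and never transmitting has finite cost. Hence the optimal value is finite and satisfies Bellman's equation, and any stationary policy attaining the minimum in that equation is optimal~\cite[Section~4.1]{bertsekas}. Let $V_\beta(\rho;\nu)$ be the optimal value from belief $\rho$ and AoI $1$, before the first slot's arrival is revealed.

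Write $(\rho,i)$ for the state with belief $\rho$, AoI $i$ and a packet present. The model is \emph{indexable}, with \emph{Whittle index} $m_\beta(\rho,i)$, if the following holds in every such state and for every $\nu\in\mathbb R$. Attempting is optimal exactly when $m_\beta(\rho,i)\geqslant\nu$, and not attempting is optimal exactly when $m_\beta(\rho,i)\leqslant\nu$.

A \emph{threshold policy} $k$ assigns to each belief a value $k(\rho)\in\{0,1,\ldots,\infty\}$, and attempts in $(\rho,i)$ when $i>k(\rho)$. Let $\langle a,k\rangle$ take action $a$ first and follow $k$ afterwards. The \emph{marginal work} is
\[
g^k(\rho,i)\triangleq G^{\langle1,k\rangle}(\rho,i)-G^{\langle0,k\rangle}(\rho,i).
\]
Its positivity is the analogue of condition (PCLI1) in~\cite{nm23}. The verification theorem used there concerns a single scalar threshold, whereas we have one threshold per belief. We therefore first solve~\eqref{eq:sub} for fixed $\nu$.

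\section{Indexability Analysis: Discounted Cost Criterion}\label{s:disc}

\subsection{Reduction of Attempt Timing to Optimal Stopping}

Suppose that a packet is present in slot $0$ and the AoI is $i$. Let $0=\tau_1<\tau_2<\cdots$ be the arrival slots. Let $\Lambda_t$ count the arrivals before slot $t$, so that $\Lambda_t=j$ for $\tau_j<t\leqslant\tau_{j+1}$.

A \emph{plan} is a sequence $T=(T_1,T_2,\ldots)$ of stopping times of the arrival process, each equal to an arrival slot or to $\infty$, such that $T_j<T_{j+1}$ unless both are infinite. In particular $T_j\geqslant\tau_j$. Until its first success, a deterministic policy is described by a plan: $T_j$ is the slot of attempt $j$ if all earlier attempts fail.

In this subsection we allow $0<\beta\leqslant1$. Given nondecreasing functions $d_j\colon\mathbb N\to\mathbb R$, $j\geqslant1$, define
\begin{equation}\label{eq:PsiPhi}
\Psi(T)\triangleq\Ex\sum_{j\geqslant1}\ \sum_{\tau_j<t\leqslant T_j}\beta^td_j(i+t),
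\qquad
\Phi_j(a)\triangleq\sup_\sigma\,\Ex\sum_{t=1}^{\sigma}\beta^td_{j-1+\Lambda_t}(a+t).
\end{equation}
Here and below, $\sigma$ ranges over stopping times of the arrival process with values in $\{\tau_2,\tau_3,\ldots\}\cup\{\infty\}$. With $x^+$ and $x^-$ the positive and negative parts of $x$, we require:
\begin{itemize}
\item[(S1)] for each $j$, the sum $\Ex\sum_{t\geqslant1}\beta^t|d_{j-1+\Lambda_t}(a+t)|$ is bounded by a polynomial in $a$;
\item[(S2)] $\sum_{j\geqslant1}\sum_{t\geqslant j}\beta^td_j(i+t)^-<\infty$.
\end{itemize}

Each $\Phi_j$ is nondecreasing. By (S1), the stopping problems in~\eqref{eq:PsiPhi} have absolutely summable rewards. Standard optimal stopping theory~\cite{crs} then gives
\begin{equation}\label{eq:rec}
\Phi_j(a)=\sum_{t\geqslant1}\beta^t(1-\lambda)^{t-1}\big[d_j(a+t)+\lambda\,\Phi_{j+1}(a+t)^+\big],
\end{equation}
and shows that it is optimal to continue as long as the value of continuing is nonnegative.

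\begin{lemma}\label{lm:layer}
Assume (S1) and (S2). Put $T^*_0=-1$, and let $T_j^*$ be the first arrival slot $t>T^*_{j-1}$ with $\Phi_j(i+t)\geqslant0$. Then $T^*$ minimizes $\Psi$. Moreover, some minimizer has $T_1=0$ if and only if $\Phi_1(i)\geqslant0$, and some minimizer has $T_1>0$ if and only if $\Phi_1(i)\leqslant0$.
\end{lemma}

The proof splits a plan into layers according to the number of packets skipped. Level-set decompositions of this kind are familiar from isotonic optimization~\cite{hq}.

\begin{proof}
For $x\geqslant0$ and $j\geqslant1$, put
\[
e_j^x\triangleq\sum_{\tau_{j+x}<t\leqslant\tau_{j+x+1}}\beta^td_j(i+t),
\qquad E_j^x\triangleq\{T_j\leqslant\tau_{j+x}\}.
\]
The inner sum in $\Psi(T)$ equals $\sum_{x\geqslant0}e_j^x(1-\ind_{E_j^x})$. Condition (S2) allows us to reorder the sums, and (S1) gives $\Ex\sum_j|e_j^x|<\infty$ for each $x$. Hence
\begin{equation}\label{eq:layers}
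\Psi(T)=\sum_{x\geqslant0}\Big(\Ex\sum_je_j^x-W_x(T)\Big),
\qquad W_x(T)\triangleq\Ex\sum_je_j^x\ind_{E_j^x}.
\end{equation}

Fix $x$. The events $E_j^x$ decrease in $j$, and $E_j^x$ is determined by $\tau_1,\ldots,\tau_{j+x}$. Thus $W_x(T)$ is the payoff of a stopping rule that collects an initial segment of $e_1^x,e_2^x,\ldots$. Just before $e_j^x$ is collected, the value of continuing is $\beta^{\tau_{j+x}}\Phi_j(i+\tau_{j+x})$. So $W_x(T)$ is maximal over all stopping rules if
\begin{equation}\label{eq:events}
E_j^x=\{\Phi_l(i+\tau_{l+x})\geqslant0\text{ for all }l\leqslant j\}\qquad\text{for every }j.
\end{equation}

Since $\Phi_j$ is nondecreasing, $T_j^*\leqslant\tau_{j+x}$ holds exactly when $T^*_{j-1}<\tau_{j+x}$ and $\Phi_j(i+\tau_{j+x})\geqslant0$. Induction on $j$ shows that $T^*$ satisfies~\eqref{eq:events} for every $x$. It therefore minimizes every term of~\eqref{eq:layers}. The minimum of $\Psi$ is finite, by (S2) and because the plan $T_j=\tau_j$ has $\Psi=0$. Consequently, a plan is optimal if and only if it maximizes every $W_x$.

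The maximum of $W_0$ is $\Phi_1(i)^+$. A plan with $T_1=0$ has $W_0\leqslant\Phi_1(i)$, so it can be optimal only if $\Phi_1(i)\geqslant0$. In that case $T_1^*=0$.

A plan with $T_1>0$ has $W_0=0$, so it can be optimal only if $\Phi_1(i)\leqslant0$. In that case, take the plan defined like $T^*$ but with $T_0^*=0$. The same induction shows that it satisfies~\eqref{eq:events} for all $x\geqslant1$, so it is optimal.
\end{proof}

\subsection{Cost Metric Analysis}

Return to $\beta<1$, and fix $\nu\in\mathbb R$ and a belief $\rho$. Let
\[
P_j\triangleq\Ex_\rho[\mu(1-\mu)^{j-1}],\qquad Q_j\triangleq\Ex_\rho[(1-\mu)^{j-1}].
\]
These are the probabilities that the first success occurs at attempt $j$, and that it does not occur earlier. If $P_j>0$, let $\rho^{[j]}$ be the belief after $j-1$ failures and one success, and put $v_j\triangleq(1-\beta)V_\beta(\rho^{[j]};\nu)$. Otherwise put $v_j=0$. Define
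\begin{equation}\label{eq:dbeta}
d_j^\beta(a)\triangleq P_j(c_a-v_j)-\frac{1-\beta}{\beta}\,\nu Q_j,
\qquad
\Phi^\beta(\rho,i;\nu)\triangleq\sup_\sigma\,\Ex\sum_{t=1}^\sigma\beta^td^\beta_{\Lambda_t}(i+t).
\end{equation}

\begin{lemma}\label{lm:cost}
In state $(\rho,i)$, attempting is optimal if and only if $\Phi^\beta(\rho,i;\nu)\geqslant0$, and not attempting is optimal if and only if $\Phi^\beta(\rho,i;\nu)\leqslant0$. In particular, for each $\nu$ some threshold policy is optimal from every state.
\end{lemma}

\begin{proof}
For either first action, it suffices to consider policies that follow a plan $T$ until the first success and act optimally afterwards. A plan is a function of the arrivals, so it is independent of the outcomes. We compare such a policy with never transmitting.

With probability $P_j$, the first success is attempt $j$. The cost $\sum_{t>T_j}\beta^tc_{i+t}$ is then replaced by
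\[
\beta^{T_j+1}V_\beta(\rho^{[j]};\nu)=\sum_{t>T_j}\beta^tv_j .
\]
With probability $Q_j$, attempt $j$ is reached, and its charge is $\nu\beta^{T_j}=\nu\frac{1-\beta}\beta\sum_{t>T_j}\beta^t$. All these terms vanish if $T_j=\infty$. Therefore
\[
F+\nu G=\sum_{t\geqslant0}\beta^tc_{i+t}-\Ex\sum_{j\geqslant1}\sum_{t>T_j}\beta^td_j^\beta(i+t).
\]

The $v_j$ are uniformly bounded, so $\sum_j\sum_{t\geqslant j}\beta^t|d_j^\beta(a+t)|=O(a^r)$. Thus (S1) and (S2) hold, and $F+\nu G$ differs from $\Psi(T)$ by a finite constant that does not depend on $T$. Lemma~\ref{lm:layer} gives the first claim. The second follows because $\Phi^\beta$ is nondecreasing in $i$.
\end{proof}

\subsection{Work Metric Analysis and Condition (PCLI1)}

In the next lemma, $T_j$ denotes the actual slot of attempt $j$, before or after the first success.

\begin{lemma}\label{lm:work}
Run two controllers from the same state, on the same arrivals and the same outcome sequence. Suppose that their first attempts satisfy $T_1\leqslant T_1'$, and that afterwards they follow threshold policies $k\leqslant k'$. Then $T_j\leqslant T_j'$ for all $j$. Consequently, $g^k(\rho,i)\geqslant1-\beta$ for every threshold policy and every state.
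\end{lemma}

\begin{proof}
After $j$ attempts, both controllers have the same belief $\rho_j$. Let $l\leqslant j$ be the number of the last successful attempt, which is also common to both, and put $U_j=T_l$. If there has been no success, put $U_j=-X(0)$. Then $T_{j+1}$ is the first arrival slot
\[
t>\max\{T_j,\ U_j+k(\rho_j)\}.
\]
This slot is nondecreasing in $T_1,\ldots,T_j$ and in $k$, so the first claim follows by induction.

Apply it to $\langle1,k\rangle$ and $\langle0,k\rangle$, for which $T_1=0$ and $T_1'\geqslant1$. We obtain $g^k=\Ex\sum_j(\beta^{T_j}-\beta^{T_j'})\geqslant1-\beta$.
\end{proof}

\subsection{The Discounted Index}

\begin{theorem}\label{th:disc}
Under Assumption~\ref{as:c}, the discounted model is indexable for every prior on $[0,1]$, every $\lambda\in(0,1]$ and every $\beta\in(0,1)$. The index $m_\beta(\rho,i)$ is nonnegative and nondecreasing in $i$, and $\Phi^\beta(\rho,i;\nu)$ has the sign of $m_\beta(\rho,i)-\nu$.
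\end{theorem}

\begin{proof}
Let $Y_a(\nu)$ be the optimal value from $(\rho,i)$ when the first action must be $a$. It is a minimum of affine functions of $\nu$ with slopes in $[0,1/(1-\beta)]$, so it is concave and Lipschitz.

Take $\nu$ at which $Y_0$ and $Y_1$ are both differentiable, and let $k$ be an optimal threshold policy for that $\nu$. The affine function belonging to $\langle a,k\rangle$ touches $Y_a$ from above at $\nu$. Hence $Y_a'(\nu)=G^{\langle a,k\rangle}$, and Lemma~\ref{lm:work} gives $(Y_1-Y_0)'\geqslant1-\beta$ almost everywhere. So $Y_1-Y_0$ is continuous and strictly increasing, and has a unique root. That root is the index.

The statements on the sign and on monotonicity follow from Lemma~\ref{lm:cost}.

For nonnegativity, note that the process has the same law if, given $\mu$, outcomes are drawn independently for each slot rather than for each attempt. In that representation, attempting every packet minimizes the AoI on every sample path. Attempting is thus optimal for $\nu=0$.
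\end{proof}

For a point prior, $m_\beta$ is the index of~\cite{nm23}. For $\lambda=1$ and $c_i=\ind\{i>1\}$, each success saves exactly one unit of cost in the next slot, so $m_\beta$ is $\beta$ times the Gittins index of a Bernoulli arm.

\section{Indexability Analysis: Average Cost Criterion}\label{s:avg}

Formula~\eqref{eq:dbeta} still contains the Bayesian continuation values $v_j$. These become explicit as $\beta\to1$. In this section $\nu\geqslant0$, and we add the following assumption, which passes from a prior to its posteriors.

\begin{assumption}\label{as:avg}
The cost $c_i$ is unbounded, and $\Ex_\rho[\mu^{-r}]<\infty$ for the exponent $r$ in Assumption~\ref{as:c}.
\end{assumption}

\subsection{Cost Metric Analysis}

Suppose first that $\mu>0$ is known, and put $p=\lambda\mu$ and $q=1-p$. Under a constant threshold $k$, a cycle between successes has mean length $k+1/p$ and contains $1/\mu$ attempts on average. The average cost including charges is thus (cf.~\cite{nm23})
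\begin{equation}\label{eq:eta}
\eta_\nu^k(\mu)=\frac{\sum_{a=1}^kc_a+\sum_{t\geqslant1}q^{t-1}c_{k+t}+\nu/\mu}{k+1/p},
\qquad\text{and we set}\qquad
\eta_\nu(\mu)\triangleq\min_{k\geqslant0}\eta_\nu^k(\mu).
\end{equation}
Since $\eta_\nu^k\geqslant(c_1+\cdots+c_k)/k\to\infty$, the minimum is attained. Each $\eta^k_\nu$ is affine in $\nu$, with slope $\lambda/(kp+1)\in(0,1]$. Hence $\eta_\nu(\mu)$ is strictly increasing and $1$-Lipschitz in $\nu$, and tends to infinity with $\nu$.

Consider any policy that starts at AoI $1$ and attempts every packet when the AoI exceeds $K$. It satisfies $\Prob\{X(t)>K+l\mid\mu\}\leqslant q^l$, and so
\begin{equation}\label{eq:bound}
\Ex[c_{X(t)}\mid\mu]\leqslant C(K+1)^r\mu^{-r}\qquad\text{for all }t,
\end{equation}
where $C$ depends only on $\lambda$ and the cost function.

\begin{lemma}\label{lm:limit}
Under Assumptions~\ref{as:c} and~\ref{as:avg}, $\displaystyle\lim_{\beta\to1}(1-\beta)V_\beta(\rho;\nu)=\Ex_\rho[\eta_\nu(\mu)]$.
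\end{lemma}

\begin{proof}
See Appendix~\ref{ap:limit}.
\end{proof}

\subsection{Index Evaluation}

Define
\begin{equation}\label{eq:d}
d_j(a)\triangleq\Ex_\rho\big[\mu(1-\mu)^{j-1}\big(c_a-\eta_\nu(\mu)\big)\big],
\qquad
\Phi(\rho,i;\nu)\triangleq\sup_\sigma\,\Ex\sum_{t=1}^\sigma d_{\Lambda_t}(i+t).
\end{equation}

\begin{theorem}\label{th:avg}
Under Assumptions~\ref{as:c} and~\ref{as:avg}, the function $\nu\mapsto\Phi(\rho,i;\nu)$ is continuous and strictly decreasing on $[0,\infty)$, and has a unique root $m(\rho,i)$ there. Moreover,
\[
\lim_{\beta\to1}m_\beta(\rho,i)=m(\rho,i).
\]
For $\lambda=1$, the equation $\Phi(\rho,i;\nu)=0$ is~\eqref{eq:intro}.
\end{theorem}

\begin{proof}
Apply~\eqref{eq:bound} with $K=0$ to the policy that attempts every packet. This gives
\[
0\leqslant\eta_\nu(\mu)\leqslant C\mu^{-r}+\nu,
\qquad
0\leqslant P_jv_j\leqslant\Ex_\rho\big[\mu(1-\mu)^{j-1}(C\mu^{-r}+\nu)\big].
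\]
For $\beta\geqslant1/2$, both $|d_j^\beta(a)|$ and $|d_j(a)|$ are therefore at most
\[
\bar d_j(a)\triangleq\Ex_\rho\big[(1-\mu)^{j-1}(\mu c_a+C\mu^{1-r}+2\nu)\big],
\]
which is nonincreasing in $j$. Since $\Lambda_t-1$ is binomial with parameters $t-1$ and $\lambda$,
\begin{equation}\label{eq:dom}
\Ex\sum_{t\geqslant1}\bar d_{\Lambda_t}(i+t)
=\Ex_\rho\sum_{t\geqslant1}q^{t-1}\big(\mu c_{i+t}+C\mu^{1-r}+2\nu\big)
=O(i^r)\,\Ex_\rho[\mu^{-r}]<\infty .
\end{equation}
Lemma~\ref{lm:limit}, applied to $\rho^{[j]}$, gives $d_j^\beta(a)\to d_j(a)$. By dominated convergence, for each $\nu\geqslant0$,
\[
|\Phi^\beta(\rho,i;\nu)-\Phi(\rho,i;\nu)|
\leqslant\Ex\sum_{t\geqslant1}\big|\beta^td^\beta_{\Lambda_t}(i+t)-d_{\Lambda_t}(i+t)\big|\longrightarrow0 .
\]
In particular, $\Phi(\rho,i;0)\geqslant0$ by Theorem~\ref{th:disc}.

Let $\nu'>\nu$. Raising the charge from $\nu$ to $\nu'$ lowers $d_j$ by an amount between $0$ and $P_j(\nu'-\nu)$. Interarrival times have mean $1/\lambda$, and every $\sigma$ collects the terms with $\Lambda_t=1$. Hence
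\[
\frac1\lambda\Ex_\rho\big[\mu\big(\eta_{\nu'}(\mu)-\eta_\nu(\mu)\big)\big]
\leqslant\Phi(\rho,i;\nu)-\Phi(\rho,i;\nu')\leqslant\frac{\nu'-\nu}\lambda .
\]
So $\Phi$ is continuous, strictly decreasing, and tends to $-\infty$. It thus has a unique root $m\geqslant0$.

If $\nu>m$, then $\Phi^\beta(\rho,i;\nu)<0$ for $\beta$ near $1$, and so $m_\beta<\nu$. If $0\leqslant\nu<m$, then likewise $m_\beta>\nu$. Together with $m_\beta\geqslant0$, this proves convergence. Finally, for $\lambda=1$ we have $\Lambda_t=t$ and $\sigma$ is deterministic.
\end{proof}

For $\lambda<1$, the supremum in~\eqref{eq:d} is evaluated by recursion~\eqref{eq:rec} with $\beta=1$. For a point prior, $\Phi_j=(1-\mu)^{j-1}\Phi_1$, so $\sigma=\infty$ is optimal at the root. The equation becomes $\eta_\nu(\mu)=p\sum_tq^{t-1}c_{i+t}$, whose solution is the index found in~\cite{nm23}:
\begin{equation}\label{eq:known}
m(\delta_\mu,i)=\mu\bigg[ip\sum_{t\geqslant1}q^{t-1}c_{i+t}-\sum_{a=1}^ic_a\bigg].
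\end{equation}

To interpret~\eqref{eq:d}, write $d_j(a)=P_j\big(c_a-\Ex_{\rho^{[j]}}[\eta_\nu(\mu)]\big)$. Postponing an attempt lengthens the current cycle only if that attempt succeeds. The AoI cost must therefore be compared with the long-run cost \emph{conditional on that success}.

\subsection{Exact Regret Optimality}

The long-run average cost is unaffected by any finite number of decisions, so it says little about how well a policy learns. A finer criterion is the regret relative to a controller who knows $\mu$. Let $Z_L$ be the slot of the $L$th success, with $Z_L=\infty$ if there is none, and define
\[
R_L^\pi\triangleq\Ex^\pi\sum_{t=0}^{Z_L}\big(c_{X(t)}+\nu A(t)-\eta_\nu(\mu)\big).
\]
By~\eqref{eq:eta}, a controller who knows $\mu$ and uses the best threshold incurs zero expected regret over each complete cycle.

\begin{theorem}\label{th:regret}
Suppose that Assumption~\ref{as:c} holds, the cost is unbounded, and the prior is supported on $[\mu_0,1]$ with $\mu_0>0$. Fix $\nu\geqslant0$. The policy that attempts in $(\rho,i)$ exactly when $m(\rho,i)\geqslant\nu$ minimizes $R_L^\pi$ over all policies, from every initial state and for every $L\geqslant1$.
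\end{theorem}

\begin{proof}
On $[\mu_0,1]$, the function $\eta_\nu$ is bounded by a constant $\bar\eta$. Choose $K$ with $c_K\geqslant\bar\eta+1$. The negative terms in $R_L^\pi$ total at most $LK\bar\eta$ in absolute value, so $R_L^\pi$ is well defined. It is infinite unless $Z_L<\infty$ almost surely, so we may restrict attention to policies with this property. The index policy has it, because $\Phi(\rho,i;\nu)>0$ for $i\geqslant K$.

Take first $L=1$. No decision is made before the first packet arrives, so suppose that the initial state is $(\rho,i)$. After conditioning on any randomization, a policy is a plan $T$, independent of $\mu$ and of the outcomes. Splitting according to which attempt succeeds first gives
\[
R_1=\nu\,\Ex_\rho[1/\mu]+\Ex\sum_{j\geqslant1}\sum_{t=0}^{T_j}d_j(i+t).
\]
This is $\Psi(T)$, with $\beta=1$, plus a finite constant. Condition (S1) follows from~\eqref{eq:dom}, and (S2) follows from $d_j(a)^-\leqslant P_j\bar\eta\,\ind\{a<K\}$. So the plan $T^*$ of Lemma~\ref{lm:layer} is optimal.

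If $Q_j>0$ and $\rho'$ is the belief after $j-1$ failures, Bayes' rule gives $\Phi_j(a)=Q_j\Phi(\rho',a;\nu)$. By Theorem~\ref{th:avg}, $T^*$ is therefore the plan of the index policy. Let $R^*(\rho)$ be the minimal value of $R_1$ from belief $\rho$ and AoI $1$, before the arrival is revealed.

For general $L$, let $\tilde\rho_l$ be the belief just after the $l$th success. Conditioning on the history at $Z_l$ gives
\[
R_L^\pi\geqslant R_1^\pi+\sum_{l=1}^{L-1}\Ex[R^*(\tilde\rho_l)],
\]
with equality for the index policy. But $\tilde\rho_l$ is a function of the outcome sequence alone, so the sum is the same for all policies. The index policy also minimizes $R_1^\pi$, which completes the proof.
\end{proof}

\section{Index Dependence on Model Parameters and Special Cost Functions}\label{s:par}

\subsection{Power Costs and the Effective Reliability}

\begin{proposition}\label{pr:power}
Let $c_i=c\,i^r$ with $c>0$ and $r\geqslant1$. Fix $\lambda\in(0,1]$ and a belief with $\Ex_\rho[\mu^{-r}]<\infty$. As $i\to\infty$,
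\[
m(\rho,i)\sim\frac{rc}{r+1}\,\hat\mu\,i^{r+1},
\qquad\text{where}\qquad
\hat\mu\triangleq\bigg(\frac{\Ex_\rho[\mu]}{\Ex_\rho[\mu^{1/(r+1)}]}\bigg)^{(r+1)/r}.
\]
Further, $\hat\mu\geqslant\Ex_\rho[\mu]$, with equality only if $\rho$ is a point mass.
\end{proposition}

\begin{proof}
Fix $z>0$ and take $\nu=\frac{rc}{r+1}z\,i^{r+1}$. For each $\mu>0$,
\[
\frac{\eta_\nu(\mu)}{i^r}\longrightarrow
\min_{x>0}\frac c{r+1}\Big(x^r+\frac{rz}{\mu x}\Big)=c\,(z/\mu)^{r/(r+1)}.
\]
Indeed, the upper bound follows by taking $k=\lfloor xi\rfloor$ in~\eqref{eq:eta}. The lower bound holds because the numerator there is at least $ck^{r+1}/(r+1)+\nu/\mu$ for every $k$.

By~\eqref{eq:bound}, $\eta_\nu(\mu)\leqslant\eta^i_\nu(\mu)\leqslant C'i^r\mu^{-r}$, with $C'$ independent of $i$ and $\mu$. Also, $c_{i+t}/i^r\leqslant c(1+t)^r$. Dominated convergence, as in~\eqref{eq:dom}, then gives
\[
\frac{\Phi(\rho,i;\nu)}{i^r}\longrightarrow
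\frac c\lambda\,\sup_\sigma\sum_{j\geqslant1}\Prob\{\sigma>\tau_j\}\,h_j,
\qquad
h_j\triangleq\Ex_\rho\Big[\mu(1-\mu)^{j-1}\big(1-(z/\mu)^{r/(r+1)}\big)\Big].
\]

If $z<\hat\mu$, then $h_1>0$, and $\sigma=\tau_2$ shows that the limit is positive.

If $z>\hat\mu$, then $h_1<0$, and we claim that $h_j\leqslant0$ for all $j$. This is clear for $z\geqslant1$. For $z<1$, the last factor in $h_j$ has the sign of $\mu-z$, so $h_j\leqslant(1-z)^{j-1}h_1$. The limit is thus negative.

Since $\Phi$ is decreasing in $\nu$, the asymptotic formula follows. The last assertion is Jensen's inequality.
\end{proof}

For linear costs and a Beta$(\alpha_1,\alpha_2)$ belief with $\alpha_1>1$, we obtain
\[
\hat\mu=\bigg(\frac{\Gamma(\alpha_1+1)\,\Gamma(\alpha_1+\alpha_2+\frac12)}{\Gamma(\alpha_1+\frac12)\,\Gamma(\alpha_1+\alpha_2+1)}\bigg)^2 .
\]
Because $(\Gamma(x+1)/\Gamma(x+\frac12))^2=x+\frac14+O(1/x)$, this is close to $(\alpha_1+\frac14)/(\alpha_1+\alpha_2+\frac14)$. At large AoI, the index thus credits the channel with about a quarter of an extra success.

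\subsection{Uncertainty Can Lower the Index}

A Gittins index is never below the posterior mean reward. The corresponding statement fails here. Take $\lambda=1$ and $c_i=i$, and let $\mu$ equal $1/2$ or $1$ with equal probabilities. For $7\leqslant\nu\leqslant10$, formula~\eqref{eq:eta} gives
\[
\eta_\nu(1)=\frac52+\frac\nu4,\qquad \eta_\nu(1/2)=\frac{11+\nu}3 .
\]
At $i=4$ and $\nu=58/7$, the expectation in~\eqref{eq:intro} is
\[
\frac12\bigg[\frac37+\sum_{t=1}^l2^{-t}\Big(t-\frac{17}7\Big)\bigg]=-2^{-l-1}\Big(l-\frac37\Big),
\]
whose supremum over $l\geqslant1$ is $0$. Hence $m(\rho,4)=58/7$. This is below the value $17/2$ that~\eqref{eq:known} assigns to the mean reliability $3/4$.

On the other hand, $\hat\mu=0.772\ldots>3/4$. By Proposition~\ref{pr:power}, the inequality is reversed for all large $i$. So for one and the same belief, the effect of uncertainty on priority changes sign with the AoI.

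\subsection{Dependence on the Arrival Rate}

For a known channel, the index is nonincreasing in $\lambda$~\cite{nm23}. Learning can reverse this under discounting. Take $c_i=\ind\{i>1\}$, and let $\mu=1$ with probability $\theta\in(0,1)$ and $\mu=0$ otherwise. One attempt reveals $\mu$. For $0<\nu<\beta$, attempting now and continuing optimally saves
\[
\beta\theta-\nu+\theta(\beta-\nu)\frac{\beta\lambda}{1-\beta}
\]
relative to never transmitting. Waiting only discounts this amount. The index is therefore its root,
\[
m_\beta(\rho,i)=\frac{\beta\theta(1-\beta+\beta\lambda)}{1-\beta+\beta\lambda\theta},
\]
which is strictly increasing in $\lambda$. Here a source with frequent packets offers more occasions to use what is learned.

\section{A Performance Guarantee under User Turnover}\label{s:multi}

We now consider the $N$-user problem~\eqref{eq:turn}, in which learning never ends because users keep being replaced. Let $\bar F^*$ be the infimum of $\bar F^\pi$ over all policies that respect the channel constraint.

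For a given user, count time from its entry. Let $T_j(\nu)$ be the slot of its $j$th attempt if it were run alone, on its own arrivals and outcome sequence, under the rule ``attempt when $m_\beta\geqslant\nu$''. By Theorem~\ref{th:disc} and Lemma~\ref{lm:work}, $T_j(\nu)$ is nondecreasing in $\nu$.

Suppose that the user has a packet at time $t$ and has actually made $j$ attempts so far. Its \emph{prevailing index} is
\begin{equation}\label{eq:gamma}
\gamma\triangleq\max\{\nu\geqslant0: T_{j+1}(\nu)\leqslant t\}.
\end{equation}
This is the largest charge at which it would have made its next attempt by now.

The condition in~\eqref{eq:gamma} involves only the arrivals up to $t$ and the first $j$ outcomes, all of which have been observed. It depends on $\nu$ through finitely many comparisons $m_\beta\geqslant\nu$. It holds for $\nu=0$ and fails for large $\nu$. So the maximum exists, and can be found by replaying the user's own history. No knowledge of $M$, $N$ or the other users is needed.

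The \emph{prevailing index policy} serves, among users with a packet and $\gamma>0$, the $M$ with the largest $\gamma$, or all of them if there are fewer. Each user draws an independent uniform label in $(0,1)$ on entry, and ties go to the larger label. Let $\bar F^\gamma$ be the cost of this policy.

\begin{theorem}\label{th:multi}
Under Assumption~\ref{as:c}, for arbitrary arrival rates and priors and every integer $K\geqslant1$,
\begin{equation}\label{eq:gap}
\bar F^\gamma-\bar F^*\leqslant\frac{\sqrt M}{1-\beta}\max_nc_{n,K}
+\sum_{n=1}^N\sum_{k\geqslant K}(c_{n,k+1}-c_{n,k})\beta^k .
\end{equation}
In particular, let $c_{n,i}=w_ni$ with $0<w_{\min}\leqslant w_n\leqslant w_{\max}$, and put $\kappa\triangleq M/(N(1-\beta))$. Then
\begin{equation}\label{eq:ratio}
\frac{\bar F^\gamma}{\bar F^*}\leqslant1+2\,\frac{w_{\max}}{w_{\min}}\,(1+\kappa)^2\,\frac{1+\ln M}{\sqrt M}.
\end{equation}
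\end{theorem}

\begin{proof}
See Appendix~\ref{ap:multi}.
\end{proof}

The quantity $\kappa$ is the number of channel uses available per user lifetime. When it is bounded, a typical user leaves after a bounded number of observations, so learning cannot be treated as a short transient. If the weight ratio is also bounded, the policy is asymptotically Bayes optimal as $M\to\infty$, however fast $N$ grows.

\section{Discussion}\label{s:end}

The AoI model of~\cite{nm23} remains indexable, for costs of polynomial growth, when channel reliabilities must be learned. Under Assumption~\ref{as:avg}, its undiscounted index can be evaluated from the known-channel costs alone. The reason is that an unbounded cost forces the scheduler to keep transmitting. Every policy with finite regret then sees the same outcomes in the same order, and only their timing remains to be chosen. That choice separates into one problem per cycle, which Lemma~\ref{lm:layer} solves.

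Several questions remain. Our growth condition excludes the exponential costs admitted in~\cite{nm23}. The separation into cycles uses known arrival rates, immediate acknowledgments and the absence of buffers. Theorem~\ref{th:multi} concerns the prevailing index policy and does not give asymptotic optimality for fixed $M$. We have not proved a multi-user guarantee for Whittle's original policy, which ranks users by the current value of $m_\beta$, nor compared the two policies numerically.

\appendix

\section{Limit of the Continuation Values}\label{ap:limit}

\begin{proof}[Proof of Lemma~\ref{lm:limit}]
\emph{Lower bound.} Suppose that $\mu>0$ is known. By Lemma~\ref{lm:cost}, $V_\beta(\delta_\mu;\nu)$ is the minimum of the values $V_\beta^k$ of constant thresholds $k\in\{0,1,\ldots,\infty\}$. For finite $k$, the renewal reward theorem and Abel's theorem give $(1-\beta)V^k_\beta\to\eta^k_\nu(\mu)$.

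If $k\geqslant K$, every cycle starts at AoI $1$ and lasts at least $K$ slots. As the cost is nondecreasing and $\nu\geqslant0$,
\[
(1-\beta)V_\beta^k\geqslant\frac{\sum_{t<K}\beta^tc_{t+1}}{\sum_{t<K}\beta^t}
\longrightarrow\frac{c_1+\cdots+c_K}K .
\]
The limit exceeds $\eta_\nu(\mu)$ for large $K$. Hence $(1-\beta)V_\beta(\delta_\mu;\nu)\to\eta_\nu(\mu)$.

A controller who knows $\mu$ can imitate one who does not, so $V_\beta(\rho;\nu)\geqslant\Ex_\rho[V_\beta(\delta_\mu;\nu)]$. Fatou's lemma gives
\[
\liminf_{\beta\to1}(1-\beta)V_\beta(\rho;\nu)\geqslant\Ex_\rho[\eta_\nu(\mu)].
\]

\emph{Upper bound.} Fix $K$ and $L$. Attempt the first $L$ packets. Afterwards, use the smallest threshold $\hat k\leqslant K$ that minimizes $\eta^k_\nu$ over $k\leqslant K$ at the observed success frequency, taking $\hat k=0$ if that frequency is zero.

Given $\mu$, this policy has average cost $\Ex[\eta_\nu^{\hat k}(\mu)\mid\mu]$. By~\eqref{eq:bound}, its expected cost in each slot is at most $C(K+1)^r\mu^{-r}+\nu$, which is $\rho$-integrable. Abel's theorem and dominated convergence give
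\[
\limsup_{\beta\to1}(1-\beta)V_\beta(\rho;\nu)\leqslant\Ex\big[\eta_\nu^{\hat k}(\mu)\big].
\]

As $L\to\infty$, the success frequency tends to $\mu$ almost surely. Each $\eta^k_\nu$ is continuous on $(0,1]$, so the right side tends to $\Ex_\rho[\min_{k\leqslant K}\eta^k_\nu(\mu)]$, by the same domination. Letting $K\to\infty$ completes the proof.
\end{proof}

\section{Performance of the Prevailing Index Policy}\label{ap:multi}

\begin{proof}[Proof of Theorem~\ref{th:multi}]
\emph{Step 1: a reference system.} Let $T_j^+(\nu)$ be the attempt times under the rule ``attempt when $m_\beta>\nu$''. Both $T(\nu)$ and $T^+(\nu)$ are optimal for~\eqref{eq:sub}.

On a finite horizon, only finitely many index values are relevant. So $T(\nu')$ agrees there with $T(\nu)$ for $\nu'$ slightly below $\nu$, and with $T^+(\nu)$ for $\nu'$ slightly above $\nu$. In the notation of~\eqref{eq:gamma}, it follows that, for $\nu\geqslant0$,
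\begin{equation}\label{eq:level}
T_{j+1}(\nu)\leqslant t\iff\gamma\geqslant\nu,
\qquad
T^+_{j+1}(\nu)\leqslant t\iff\gamma>\nu .
\end{equation}

Let $\bar G(\nu)$ be $1-\beta$ times the total work metric of $N$ new users under $T(\nu)$, and define $\bar G^+(\nu)$ likewise from $T^+(\nu)$. By dominated convergence, $\bar G$ is nonincreasing and left-continuous, with right limit $\bar G^+$. It tends to $0$ as $\nu\to\infty$, since for an optimal policy $\nu G$ is at most the cost of never transmitting.

If $\bar G^+(0)\leqslant M$, put $\nu^*=0$ and $u^*=1$. Otherwise, choose $\nu^*>0$ with $\bar G^+(\nu^*)\leqslant M\leqslant\bar G(\nu^*)$, and $u^*\in[0,1]$ with
\[
u^*\bar G^+(\nu^*)+(1-u^*)\bar G(\nu^*)=M .
\]

The \emph{reference system} has the same users, arrivals, outcome sequences and labels as the real one, but no channel constraint. In it, a user follows $T(\nu^*)$ if its label exceeds $u^*$, and $T^+(\nu^*)$ otherwise. We mark its variables with a star.

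Its number of attempts $D(t)=\sum_nA_n^*(t)$ is a sum of independent indicators. The mean $\Ex D(t)$ converges to a limit that is at most $M$, and equals $M$ if $\nu^*>0$. Since $\operatorname{Var}D(t)\leqslant\Ex D(t)$ and $\Ex(D-\Ex D)^+=\frac12\Ex|D-\Ex D|$,
\begin{equation}\label{eq:over}
\limsup_{t\to\infty}\Ex(D(t)-M)^+\leqslant\sqrt M/2 .
\end{equation}
The average AoI cost of the reference system is
\[
\bar F^{\rm R}\triangleq(1-\beta)\sum_nV_{\beta,n}(\rho_n;\nu^*)-\nu^*M .
\]

\emph{Step 2: $\bar F^{\rm R}\leqslant\bar F^*$.} Under any policy, the actions applied to one user while it is present form a randomized single-user policy, with the other users supplying the randomization. The user is still present $t$ slots after entry with probability $\beta^t$, independently of this. Its expected lifetime cost, including charges $\nu^*$, is thus at least $V_{\beta,n}(\rho_n;\nu^*)$.

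On average, $1+(H-1)(1-\beta)$ users enter position $n$ before slot $H$. By Assumption~\ref{as:c}, the expected cost that they incur from slot $H$ on is bounded uniformly in $H$. Charges total at most $\nu^*M$ per slot. Summing over users, dividing by $H$ and letting $H\to\infty$ gives the claim.

\emph{Step 3: real attempt counts track the reference counts.} Let $J_n(t)$ and $J_n^*(t)$ count the attempts made before slot $t$ by the current user $n$ in the two systems. Define its \emph{backlog} and \emph{lead} by
\[
b_n(t)=(J_n^*(t)-J_n(t))^+,\qquad a_n(t)=(J_n(t)-J_n^*(t))^+,
\]
and let $b(t)$ and $a(t)$ be their sums over $n$.

Call a user \emph{due} if it has a packet and $J^*_n(t)+A^*_n(t)>J_n(t)$. By~\eqref{eq:level}, a user with a packet is due exactly when $\gamma>\nu^*$, or when $\gamma=\nu^*$ and its label exceeds $u^*$. Due users therefore have $\gamma>0$ and precede all others.

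If at most $M$ users are due, all of them are served, and no backlog increases during the slot. Otherwise $M$ due users are served, and the total backlog increases by at most $D(t)-M$. Each user then survives with probability $\beta$, and new users have no backlog. Hence
\[
\Ex\,b(t+1)\leqslant\beta\big[\Ex\,b(t)+\Ex(D(t)-M)^+\big].
\]
By~\eqref{eq:over}, $\limsup_t\Ex\,b(t)\leqslant\sqrt M/(2(1-\beta))$.

If $\nu^*=0$, only due users are served, so $a(t)=0$. If $\nu^*>0$, we use $a-b=\sum_n(J_n-J_n^*)$ and the channel constraint to obtain
\[
\Ex[a(t+1)-b(t+1)]\leqslant\beta\big(\Ex[a(t)-b(t)]+M-\Ex D(t)\big).
\]
Since $\Ex D(t)\to M$, this gives $\limsup_t\Ex[a(t)-b(t)]\leqslant0$. In both cases,
\begin{equation}\label{eq:track}
\limsup_{t\to\infty}\Ex[a(t)+b(t)]\leqslant\frac{\sqrt M}{1-\beta}.
\end{equation}

\emph{Step 4: from counts to costs.} Suppose that $X_n(t)>k\geqslant X_n^*(t)$. The current user was then present in slot $t-k$. During slots $t-k,\ldots,t-1$, it had a success in the reference system and none in the real one.

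Both systems read the same outcome sequence. So the range of attempt numbers $(J_n^*(t-k),J_n^*(t)]$ is not contained in $(J_n(t-k),J_n(t)]$. This means that $b_n(t)\geqslant1$ or $a_n(t-k)\geqslant1$. Taking $a_n=0$ at negative times, we obtain
\[
\Prob\{X_n(t)>k\}-\Prob\{X^*_n(t)>k\}\leqslant\Ex\,b_n(t)+\Ex\,a_n(t-k).
\]
The left side is also at most $\beta^k$, since $X_n(t)>k$ requires the user to have survived $k$ slots.

Now write $c_{n,i}=c_{n,1}+\sum_{k\geqslant1}(c_{n,k+1}-c_{n,k})\ind\{i>k\}$. Use the first bound for $k<K$ and the second for $k\geqslant K$. Averaging over $t$, summing over $n$, and applying~\eqref{eq:track} bounds $\bar F^\gamma-\bar F^{\rm R}$ by the right side of~\eqref{eq:gap}. With Step 2, this proves~\eqref{eq:gap}.

\emph{Step 5: linear costs.} Put $\ell=1/(1-\beta)=\kappa N/M$ and $K=\lfloor\ell\ln M\rfloor+1$. Then $\beta^K\leqslant1/M$ and $K\leqslant\ell(1+\ln M)$. The right side of~\eqref{eq:gap} is therefore at most
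\[
w_{\max}\,\ell\,\big(K\sqrt M+N\beta^K\big)\leqslant w_{\max}N\ell\,(1+\kappa)\,\frac{1+\ln M}{\sqrt M}.
\]

Under any policy, the expected number of users with AoI $1$ in a slot $t\geqslant1$ is at most $h=M+N/\ell=N(1+\kappa)/\ell$. For $t\geqslant k$, the expected number with AoI at most $k$ is thus at most $kh$. Hence
\[
\bar F^*\geqslant w_{\min}\sum_{k\geqslant0}(N-kh)^+\geqslant\frac{w_{\min}N^2}{2h}=\frac{w_{\min}N\ell}{2(1+\kappa)} .
\]
Dividing the two bounds gives~\eqref{eq:ratio}.
\end{proof}

\end{document}
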